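# Data-driven bandwidth sequences in semi-recursive multivariate kernel regression: exact conditions on the kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the limit theory of semi-recursive kernel regression survives a data-driven choice of the whole bandwidth sequence. We take stepsizes of order $1/n$ and a bounded nonnegative kernel that is nonincreasing along rays, under smoothness, moment and tail conditions. The selected sequence is asymptotically equivalent to a deterministic sequence $(h_n)$ with $nh_n^{d+4}=O(1)$, and the logarithm of their ratio is bounded and has bounded variation on dyadic blocks. If each bandwidth uses only earlier observations, the normal limit is always preserved. If it may also use the current observation, the limit is preserved by all such rules exactly when the kernel is continuous along almost every ray. If it may use the whole sample, the exact condition is $\int_0^1\omega(\delta)^{4/3}\delta^{-5/3}d\delta<\infty$, where $\omega$ is the $L^2$ modulus of the kernel under dilations. We find the order of the worst error for every such kernel. It is $(\ln n)^{3/4}$ standard deviations for the window kernel. We also find the exact kernel condition for selection to be negligible at the iterated logarithm scale and, for stepsizes $1/n$, for the Einmahl–Mason uniform rate to hold over nonincreasing sequences.

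*Key words and phrases.* Stochastic approximation; nonparametric regression; bandwidth selection; uniform in bandwidth consistency; matching theorems.

## 1. Introduction

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where $X$ has density $f$. Given a measurable function $\varphi$, we wish to estimate
$$r_\varphi(x)=\mathbb E[\varphi(Y)\mid X=x]=a_\varphi(x)/f(x).$$

Stochastic approximation was applied to this problem by Révész (1977) [12], and to multivariate densities by Mokkadem *et al.* (2009) [11]. Slaoui (2016) [16] studied the ratio of two such recursions. Slama *et al.* (2022) [15] gave its central limit theorem and its law of the iterated logarithm for general $d$ and $\varphi$. Those theorems concern deterministic bandwidths, whereas the confidence intervals of [15] are computed with plug-in and bootstrap bandwidths.

For non-recursive estimators, the passage to random bandwidths is well understood. Krieger and Pickands (1981) [9] and Abramson (1982) [1] treated the limit law of density estimators. Einmahl and Mason (2005) [8] and Dony and Einmahl (2009) [7] proved almost sure rates uniformly in the bandwidth, the window kernel included. Armstrong and Kolesár (2018) [3] corrected confidence intervals for a search over bandwidths. In these works the bandwidth at a point is one number. A recursive estimator has $n$ bandwidths. Comte and Marie (2020) [6] select them from a finite family of sequences, and we allow the entire sequence to depend on the data.

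Write $\mathbf K_b(u)=b^{-d}\mathbf K(u/b)$. For bandwidths $b=(b_1,\dots,b_n)$, start from zero and set
$$a_k(x;b)=(1-\beta_k)a_{k-1}(x;b)+\beta_k\varphi(Y_k)\mathbf K_{b_k}(x-X_k),$$
$$f_k(x;b)=(1-\gamma_k)f_{k-1}(x;b)+\gamma_k\mathbf K_{b_k}(x-X_k).$$
The semi-recursive estimator is
$$r_{\varphi_n}(x;b)=a_n(x;b)/f_n(x;b),\tag{1}$$
with value $0$ when the denominator vanishes.

Under the assumptions of Section 2, consider rules that consistently estimate a deterministic bandwidth sequence and have bounded logarithmic variation on dyadic blocks. We prove that the following conditions are necessary and sufficient for all rules of each type to preserve the normal limit.

| The $k$-th bandwidth may use | Condition on the kernel |
|---|---|
| observations $1,\dots,k-1$ | no further condition |
| observations $1,\dots,k$ | continuity along almost every ray |
| observations $1,\dots,n$ | $\int_0^1\Vert\mathbf K-\mathbf K(e^\delta\cdot)\Vert_2^{4/3}\,\delta^{-5/3}d\delta<\infty$ |

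The first line follows from a standard martingale argument. The other two restrictions are absent for the Nadaraya–Watson estimator. The third comes from a two-sided bound on the worst error, which also settles the almost sure questions.

For the window kernel, a monotone bandwidth sequence is a monotone curve through the planar cloud $(k,|X_k-x|)$. The exponent $3/4$ for such curves is known from the upright matching theorem of Shor (1986) [14], Rhee and Talagrand (1988) [13] and Leighton and Shor (1989) [10]. We borrow two ideas from that literature. One is chaining with square-summable errors across scales, as in Coffman and Shor (1991) [5] and Talagrand [17]. The other is a stopped multiscale construction, which goes back to Ajtai *et al.* (1984) [2] and [14]. General kernels require two further steps: an $L^2$ approximation of monotone functions, and a lower bound that uses no independence between scales.

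## 2. Assumptions and Notations

The point $x$ is fixed. A positive sequence belongs to $\mathcal{GS}(-a)$ if $n(1-h_{n-1}/h_n)\to-a$.

**Assumptions:**

$(A_1)$ (i) $\mathbf K:\mathbb R^d\to\mathbb R_+$ is bounded and Borel, with $\int\mathbf K=1$, $\int u\mathbf K(u)du=0$ and $\int|u|^2\mathbf K(u)du<\infty$.

(ii) For every $u$, the map $t\mapsto\mathbf K(tu)$ is nonincreasing on $(0,\infty)$.

(iii) For some $R$ and all $\delta\in(0,1]$, $\int_{|u|>R}(\mathbf K(u)-\mathbf K(e^\delta u))^2du\le R\delta^2$.

$(A_2)$ (i) $h=(h_n)\in\mathcal{GS}(-a)$ is nonincreasing, $h_1\le1$, $0<a<1/d$ and $nh_n^{d+4}\to c_0\in[0,\infty)$.

(ii) $\beta_1,\gamma_1\in(0,1]$, and $\beta_n,\gamma_n\in(0,1)$ for $n\ge2$. The limits $\beta_0=\lim n\beta_n$ and $\gamma_0=\lim n\gamma_n$ are finite and exceed $(1-ad)/2$.

$(A_3)$ (i) $f$ and $a_\varphi$ are bounded and have bounded continuous second derivatives.

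(ii) For every $q>0$, both $\mathbb E|\varphi(Y)|^q$ and $\sup_zf(z)\mathbb E[|\varphi(Y)|^q\mid X=z]$ are finite.

(iii) $f(x)>0$, and $\sigma^2(z)=Var[\varphi(Y)\mid X=z]$ is continuous and positive at $x$.

$(A_4)$ (Used only in Theorem 3.4.) For some $R$, all $u$ and all $|v|\le1/R$,
$$\mathbf K(u+v)\le\mathbf K(e^{-R|v|}u)+R|v|.$$

Condition $(A_1)$(iii) holds for compactly supported kernels and for the Gaussian kernel. Given $(A_1)$(ii), condition $(A_4)$ holds for Lipschitz kernels. It also holds when $\mathbf K$ is a function of a norm and is Lipschitz near the origin.

We use the notations
$$N_n=nh_n^d,\qquad T_n(b)=\sqrt{N_n}\,\big(r_{\varphi_n}(x;b)-r_\varphi(x)\big),\qquad R(\mathbf K)=\int\mathbf K^2,$$
$$\omega(\delta)=\|\mathbf K-\mathbf K(e^\delta\cdot)\|_2,\qquad\kappa_j=2^{j/2}\omega(2^{-j}),$$
$$B(N)=\Big(\sum_{j\ge0:\ 4^j\le N\vee1}\kappa_j^{4/3}\Big)^{3/4},\qquad B_n=B(N_n).$$
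The function $\omega$ is nondecreasing, so $B(\infty)<\infty$ is equivalent to
$$\int_0^1\omega(\delta)^{4/3}\delta^{-5/3}\,d\delta<\infty.\tag{2}$$
We call $\mathbf K$ *ray-continuous* if $t\mapsto\mathbf K(t\vartheta)$ is continuous on $(0,\infty)$ for almost every unit vector $\vartheta$.

**Definition 2.1.** Let $I_l=\{k:2^l\le k<2^{l+1}\}$ and $V>0$. The class $\mathcal H_n(V)$ consists of the sequences $b_k=h_ke^{g_k}$, $k\le n$, such that $|g_k|\le V$ and the total variation of $g$ on each $I_l\cap[1,n]$ is at most $V$.

A *selector* is a random array $\hat h=(\hat h_{n,k})_{k\le n}$ whose rows lie in $\mathcal H_n(V)$ for some fixed $V$, and such that
$$\max_{\delta n\le k\le n}|\ln(\hat h_{n,k}/h_k)|\xrightarrow{\mathcal P}0\qquad\text{for every }\delta\in(0,1).\tag{3}$$
It is *strong* if (3) holds almost surely. It is *predictable* if $\hat h_{n,k}$ depends only on the first $k-1$ observations, and *online* if it depends only on the first $k$.

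Nonincreasing sequences within a fixed factor of $h$ lie in one class $\mathcal H_n(V)$. So do the rules $\hat h_{n,k}=\hat C_nh_k$ with $|\ln\hat C_n|$ bounded.

## 3. Main results of $r_{\varphi_n}$

For the deterministic sequence $h$, as in [15, Theorem 3.2],
$$T_n(h)\xrightarrow{\mathcal D}\mathcal N(\mathbf M,\mathbf\Sigma),\tag{4}$$
where $\mathbf M$ is a constant that vanishes if $c_0=0$, and
$$\mathbf\Sigma=\frac{R(\mathbf K)}{f(x)}\int_0^1\mathbb E\Big[\big(\beta_0t^{\beta_0-1}\varphi(Y)-\gamma_0t^{\gamma_0-1}r_\varphi(x)\big)^2\,\Big|\,X=x\Big]t^{ad}dt.$$
The first theorem measures how far a choice of bandwidths can move the estimator.

**Theorem 3.1.** *(Worst error over bandwidth sequences) Assume $(A_1)$–$(A_3)$ and let $V>0$.*

1. *For some constant $C$,*
$$\sup_{b\in\mathcal H_n(V)}|T_n(b)|\le CB_n+O_{\mathbb P}(1).$$
2. *If $B(\infty)=\infty$, there are $c>0$ and a strong selector $\hat h$, with nonincreasing rows in $\mathcal H_n(V)$, such that*
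$$\mathbb P\big[T_n(\hat h)\ge cB_n\big]\to1.$$

If $B(\infty)<\infty$, the matching lower bound is supplied by (4). The worst error therefore has order $B_n/\sqrt{N_n}$ for every kernel satisfying $(A_1)$.

### 3.1. Weak pointwise convergence rate of $r_{\varphi_n}$

We say that a selector *preserves the limit law* if $T_n(\hat h)\xrightarrow{\mathcal D}\mathcal N(\mathbf M,\mathbf\Sigma)$.

**Theorem 3.2.** *Assume $(A_1)$–$(A_3)$.*

1. *Every predictable selector preserves the limit law.*
2. *Every online selector preserves it if and only if $\mathbf K$ is ray-continuous. Otherwise some online selector with nonincreasing rows satisfies*
$$T_n(\hat h)=T_n(h)+s_n+o_{\mathbb P}(1),$$
*where $(s_n)$ is deterministic and bounded and $\liminf|s_n|>0$. If $(\beta_n)=(\gamma_n)$, its bandwidths $\hat h_{n,k}$ do not depend on $n$.*
3. *Every selector preserves it if and only if (2) holds. Otherwise $T_n(\hat h)\xrightarrow{\mathcal P}+\infty$ for some selector with nonincreasing rows.*

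*In each affirmative case, $T_n(\hat h)-T_n(h)\xrightarrow{\mathcal P}0$.*

**Remark 3.1.** The diverging selector in part 3 can be chosen so that $g_k=\ln(\hat h_{n,k}/h_k)$ satisfies $\max_kk|g_k-g_{k-1}|\to0$. Imposing the defining relation of $\mathcal{GS}(-a)$ on the random bandwidths therefore does not remove the need for (2).

### 3.2. Strong pointwise convergence rate of $r_{\varphi_n}$

**Theorem 3.3.** *Assume $(A_1)$–$(A_3)$. Every strong selector satisfies*
$$\frac{T_n(\hat h)-T_n(h)}{\sqrt{\ln\ln n}}\longrightarrow0\quad\text{almost surely}$$
*if and only if $B(N)=o(\sqrt{\ln\ln N})$.*

Under this condition the two normalized errors have the same limit points. A compact law of the iterated logarithm for $h$, such as [15, Theorem 3.3], then holds for every strong selector.

### 3.3. Strong uniform convergence rate of $r_{\varphi_n}$

The next result needs no reference sequence.

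**Theorem 3.4.** *Assume $(A_1)$, $(A_3)$, $(A_4)$ and $\beta_n=\gamma_n=1/n$. Let $\frac1{d+4}<\alpha<\frac1d$, and let $\mathcal X\ni x$ be a compact set on which $f>0$. There is a constant $C$ such that, almost surely for all large $n$,*
$$\sup_{y\in\mathcal X}|r_{\varphi_n}(y;b)-r_\varphi(y)|\le C\left(\frac{\sqrt{\ln n}+B(nb_n^d)}{\sqrt{nb_n^d}}+\frac1n\sum_{k=1}^nb_k^2\right)\tag{5}$$
*simultaneously for all $1\ge b_1\ge\dots\ge b_n\ge n^{-\alpha}$. The statement remains true without the term $B(nb_n^d)$ if and only if $B(N)=O(\sqrt{\ln N})$.*

## 4. Choice of the kernel

If $\mathbf K(u)=k(|u|)$, condition (2) says that $s\mapsto e^{ds/2}k(e^s)$ belongs to the Besov space $B^{1/2}_{2,4/3}(\mathbb R)$. The following examples show that continuity alone does not imply it.

**Proposition 4.1.** *Assume $(A_1)$.*

1. *The Gaussian kernel and all compactly supported Hölder kernels satisfy (2).*
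2. *If $\mathbf K$ is not ray-continuous, then $B(N)\asymp(\ln N)^{3/4}$.*
3. *If $\mathbf K(u)$ is proportional to $\big(\ln\frac e{1-|u|}\big)^{-p}\mathbf 1_{\{|u|<1\}}$ with $p>0$, then $\kappa_j\asymp(1+j)^{-p}$.*

The continuous kernels of part 3 satisfy the conditions of Theorems 3.2(3) and 3.3 exactly when $p>3/4$. They satisfy the last condition of Theorem 3.4 exactly when $p\ge1/4$. The window kernel fails all three.

## 5. Main result of $\widetilde r_{\varphi_n}$

Let $\widetilde r_{\varphi_n}(x;b)$ be the Nadaraya–Watson estimator with the single bandwidth $b$. For comparison, we record the classical conclusion under our assumptions.

**Proposition 5.1.** *Assume $(A_1)$, $(A_2)$(i) and $(A_3)$. If $\hat b_n/h_n\xrightarrow{\mathcal P}1$, then*
$$\sqrt{N_n}\,\big(\widetilde r_{\varphi_n}(x;\hat b_n)-\widetilde r_{\varphi_n}(x;h_n)\big)\xrightarrow{\mathcal P}0.$$

## 6. Confidence intervals

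Take $\beta_n=\gamma_n=1/n$ and $c_0=0$. Let $\hat\sigma_n^2\xrightarrow{\mathcal P}\sigma^2(x)$, and let $t_{\lambda/2}$ be the standard normal quantile of order $1-\lambda/2$. Consider the interval
$$r_{\varphi_n}(x;\hat h)\pm t_{\lambda/2}\sqrt{\frac{R(\mathbf K)\hat\sigma_n^2}{(1+ad)\,n\hat h_{n,n}^d\,f_n(x;\hat h)}}.$$

**Corollary 6.1.** *Under these conditions and $(A_1)$–$(A_3)$, the coverage probability tends to $1-\lambda$ in each affirmative case of Theorem 3.2. If $\mathbf K$ is not ray-continuous, its upper limit is below $1-\lambda$ for some online selector. If (2) fails, it tends to $0$ for some selector.*

## 7. Conclusion

Within our assumptions, the validity of bandwidth selection for a recursive estimator depends both on the kernel and on the observations each bandwidth may use. The Gaussian kernel of [15] preserves the limit law for every selector in Definition 2.1. The window kernel can lose it as soon as a bandwidth sees its own observation.

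The negative results are worst-case statements. Their selectors are built for a given distribution and point, and they do not assert that a particular plug-in or bootstrap rule fails.

## 8. Proofs

The probability space is complete. Constants $c,C>0$ may depend on $V$ and on the objects in the assumptions. They never depend on $n$ or on the parameters $\varepsilon,u,L$ below. We use the inequalities of Bernstein, Bennett and Efron–Stein as given in [4].

By $(A_1)$, the function $\omega$ is nondecreasing and subadditive, and $\omega(\delta)^2\le d\|\mathbf K\|_\infty\delta$. Hence $(\kappa_j)$ is bounded, $B(N)=O((\ln N)^{3/4})$, and $\delta\le C\omega(\delta)$ on bounded intervals. The function
$$\varrho(\delta)=\sup_{0<t\le\delta}\omega(t)^2/t$$
is bounded, and it tends to $0$ with $\delta$ under (2). For $y\in\mathbb R^n$ write $\|y\|^2=n^{-1}\sum y_k^2$. Since $\omega(t)\le(1+t/\delta)\omega(\delta)$,
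$$\frac1n\sum_k\omega(|y_k|)^2\le4\,\omega(\|y\|)^2.\tag{6}$$

Put $F(v,z)=e^{-dv}\mathbf K(e^{-v}z)$. Its oscillation $O(z)$ over $[v,v']\subset[-V,V]$ is at most
$$C\big[\mathbf K(e^{-v'}z)-\mathbf K(e^{-v}z)+(v'-v)\mathbf K(e^{-v'}z)\big].$$
Consequently
$$O\le C,\qquad\int O\le C(v'-v),\qquad\int O^2\le C\omega(v'-v)^2.\tag{7}$$
Set $U_k=(x-X_k)/h_k$ and $\Phi_k(v)=F(v,U_k)-F(0,U_k)$. For $\psi\in\{\varphi,1\}$, Taylor's formula gives
$$|\mathbb E\,\psi(Y_k)\Phi_k(v)|\le Ch_k^{d+2}|v|\le Ch_k^dN_k^{-1/2}|v|.\tag{8}$$

The weights of $a_n$ are $w_{n,k}=\beta_k\prod_{j=k+1}^n(1-\beta_j)$. Let $w'_{n,k}$ be those of $f_n$. Since $\ln(N_j/N_{j-1})\sim(1-ad)/j$, assumption $(A_2)$ yields some $\rho>0$ such that
$$\sqrt{N_n}\,(w_{n,k}+w'_{n,k})\le\frac Ck\Big(\frac kn\Big)^\rho\sqrt{N_k}.\tag{9}$$
Finally, define
$$\Lambda_n(b)=\sqrt{N_n}\,\big(a_n(x;b)-r_\varphi(x)f_n(x;b)\big).$$
Then $T_n(b)=\Lambda_n(b)/f_n(x;b)$ whenever $f_n(x;b)>0$.

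For $\theta>0$, let $\Omega_n$ be the event $\{\max_{k\le2n}(1+|\varphi(Y_k)|)\le n^{\theta/8}\}$. By $(A_3)$(ii), $\mathbb P[\Omega_n^c]=O(n^{-q})$ for every $q$. Unless stated otherwise, $\theta=(1-ad)/2$.

**Lemma 8.1.** *The convergence (4) holds. Moreover, $a_n(x;h)\to a_\varphi(x)$ and $f_n(x;h)\to f(x)$ almost surely.*

*Proof.* We have $1-\sum_kw_{n,k}=o(N_n^{-1/2})$, and likewise for $w'$. By (9), both estimators have bias $O(N_n^{-1/2})$ and variance $O(N_n^{-1})$. After truncation at $n^{\theta/8}$, their summands are bounded by $Cn^{\theta/8}N_n^{-1/2}$. Bernstein's inequality and the Borel–Cantelli lemma give the almost sure limits.

If $k/n\to t\in(0,1]$, then $nw_{n,k}\to\beta_0t^{\beta_0-1}$, $nw'_{n,k}\to\gamma_0t^{\gamma_0-1}$ and $h_k/h_n\to t^{-a}$. The $k$-th contributions to the bias and variance of $\Lambda_n(h)$ are $O(k^{-1}(k/n)^\rho)$. By dominated convergence, the mean has a limit, which is zero if $c_0=0$, and the variance tends to $f(x)^2\mathbf\Sigma>0$. The fourth moments of the summands add up to at most $C\sum_kk^{-1}(k/n)^{4\rho}N_k^{-1}\to0$. Lyapunov's theorem gives (4). □

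Monotone functions can be approximated in $L^2$ within $O(2^{-j})$ using $O(2^j)$ bits. The next lemma shows that no single function is this hard to approximate at many scales.

**Lemma 8.2.** *There are finite sets $\mathcal T_j\subset L^2[0,1]$, with $\ln|\mathcal T_j|\le C2^j$, such that every nondecreasing $g:[0,1]\to[0,1]$ satisfies*
$$\sum_{j\ge0}4^j\operatorname{dist}(g,\mathcal T_j)^2\le C.$$

*Proof.* Let $g_i$ interpolate $g$ linearly at the multiples of $2^{-i}$. Then $g_i\to g$ in $L^2$, and
$$g_{i+1}-g_i=\sum_{|I|=2^{-i}}c_Ie_I,$$
where $e_I$ is the tent with slopes $\pm1$ on the dyadic interval $I$. The function $D_i=g'_{i+1}-g'_i$ equals $\pm c_I$ on the two halves of $I$, and $|D_i|\le g'_i$.

Take $q=3/4$ and $s_i=(\int|D_i|^q)^{1/q}$. For $|y|\le1$ we have $(1+y)^q+(1-y)^q\le2-q(1-q)y^2$. Together with Hölder's inequality and $\int(g'_i)^q\le1$, this gives
$$s_i^2\le\int_{\{g_i'>0\}}(g'_i)^{q-2}D_i^2\le C\Big(\int(g'_i)^q-\int(g'_{i+1})^q\Big).$$
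Thus $\sum s_i^2\le C$.

Let $t_j$ be the least power of two that is at least $\max\{2^{-j},\sup_i2^{-|i-j|/12}s_i\}$. Then $\sum t_j^2\le C$, and $t_j$ has at most $C(j+1)$ possible values.

Fix $j$ and put $\eta_i=t_j2^{3(i-j)/2}$. Round each $c_I$ of level $i$ towards zero, to $z_I\eta_i$ with $z_I\in\mathbb Z$. Round the two coefficients of $g_0$ to multiples of $4^{-j}$. The $L^2$ error at level $i$ is at most
$$2^{-i}\min\{\eta_i,\ \eta_i^{5/8}s_i^{3/8}\}\le2^{-j}t_j\,2^{-|i-j|/32}.$$
The total error is therefore at most $C2^{-j}t_j$.

It remains to count the arrays $z$. At level $i$ we have $\sum_I|z_I|^q\le2^i(s_i/\eta_i)^q$. For $i>j$ this is at most $2^j2^{-(i-j)/16}$. For $i\le j$ it is at most $2^i4^{j-i}$, so Jensen's inequality gives $\sum_I\ln(1+|z_I|)\le C2^i(1+j-i)$. Hence
$$\ell(z):=\sum_i\ \sum_{|I|=2^{-i},\ z_I\ne0}\big[2\ln(1+|z_I|)+(i-j)_+\big]\le C2^j.$$
On the other hand, summing over all finitely supported integer arrays,
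$$\sum_ze^{-\ell(z)}\le\prod_i\big(1+2e^{-(i-j)_+}\big)^{2^i}\le e^{C2^j}.$$
At most $e^{C2^j}$ arrays can therefore occur. □

Let $\mathcal G(\varepsilon)$ be the set of sequences, on a given interval of integers, that are bounded by $\varepsilon$ in absolute value and have total variation at most $2V$. Define $B(N,\varepsilon)$ like $B(N)$, keeping only the indices $j$ with $2^{-j}<2\varepsilon$.

**Lemma 8.3.** *Let $\xi_1,\dots,\xi_n:[-V,V]\to[-1,1]$ be independent, jointly measurable random functions with $\xi_k(0)=0$. Suppose that the oscillation $O_k$ of $\xi_k$ on any interval of length $\delta$ satisfies*
$$\mathbb EO_k\le\frac Nn\,\delta,\qquad\mathbb EO_k^2\le\frac Nn\,\omega(\delta)^2.$$
*Put $Z(g)=\sum_k(\xi_k(g_k)-\mathbb E\xi_k(g_k))$. If $0<\varepsilon\le V$, $u\ge1$ and $1\le L\le\sqrt N$, then with probability at least $1-Ce^{-u}$,*
$$\sup_{\mathcal G(\varepsilon)}|Z|\le C\sqrt N\Big[B(N,\varepsilon)+\varepsilon^{1/4}\sqrt u+L^{-1/2}+Le^{4L^2}\varrho\big(L/\sqrt N\big)\Big]+Cu\ln(2N).$$

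*Proof.* **Approximation.** View $g$ as a step function on $[0,1]$, and write it as a difference of two bounded monotone functions. Apply Lemma 8.2, average the approximants over the $n$ steps, and clip them to $[-\varepsilon,\varepsilon]$. These operations do not increase the distance to $g$.

We obtain sets $\mathcal T_j\subset[-\varepsilon,\varepsilon]^n$ with $\ln|\mathcal T_j|\le C2^j$. We may add $0$ to each and take $\mathcal T_0=\{0\}$. If $\pi_j$ is a nearest point to $g$ in $\mathcal T_j$, then $\delta_j=\|g-\pi_j\|$ satisfies
$$\delta_j\le\varepsilon,\qquad\sum_j(2^j\delta_j)^2\le C.\tag{10}$$

**The chain.** Choose $J$ with $2^J\le\sqrt N/L<2^{J+1}$. Apply (6) and Bernstein's inequality to all pairs in $\mathcal T_j\times\mathcal T_{j-1}$, for $1\le j\le J$. Outside an event of probability $Ce^{-u}$, every $g$ satisfies
$$|Z(\pi_J)|\le C\sqrt N\sum_{j\le J}(2^{j/2}+\sqrt u)\,\omega(\delta_j)+C(2^J+Ju).$$
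By (10), $\sum_j\omega(\delta_j)\le C\sum_j\min(\varepsilon,2^{-j})^{1/2}\le C\varepsilon^{1/4}$.

In $\sum_{j\le J}2^{j/2}\omega(\delta_j)$, the terms with $\delta_j\le N^{-1/2}$ contribute at most $CL^{-1/2}$. Group the others by the integer $i$ for which $2^{-i-1}<\delta_j\wedge1\le2^{-i}$. Such an $i$ satisfies $4^i\le N$ and $2^{-i}<2\varepsilon$. If $j(i)$ is the largest index in its group, that group contributes at most
$$C2^{j(i)/2}\omega(2^{-i})\le C\kappa_i\big(2^{j(i)}\delta_{j(i)}\big)^{1/2}.$$
The indices $j(i)$ are distinct. Hölder's inequality with exponents $4/3$ and $4$, together with (10), bounds the total by $CB(N,\varepsilon)$.

**The remainder.** For any probability measure $Q$ on $\mathbb R$, the monotone functions with values in $[0,1]$ are covered by $e^{C/\delta}$ brackets of $L^2(Q)$ width $\delta$, with $C$ universal [18, Theorem 2.7.5]. Hence $\mathcal G(\varepsilon)$ is covered by $e^{CL\sqrt N}$ brackets $[g^-,g^+]\subset[-\varepsilon,\varepsilon]^n$ with $\|g^+-g^-\|\le(L\sqrt N)^{-1}$.

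Let $O_k$ be the oscillation of $\xi_k$ on $[g_k^-,g_k^+]$. For $g$ in this bracket,
$$|Z(g)-Z(\pi_J)|\le|Z(g^-)-Z(\pi_J)|+\sum_k(O_k-\mathbb EO_k)+2\sqrt N/L.$$
Moreover $\|g^--\pi_J\|\le CL/\sqrt N$. Each of the two random sums $S$ has independent centered terms bounded by $4$, and variance at most $v=CN\omega(L/\sqrt N)^2$. Bennett's bound gives $\mathbb Ee^{\pm L^2S}\le\exp(ve^{4L^2})$.

There are at most $e^{CL\sqrt N}$ such sums. Outside an event of probability $Ce^{-u}$, all of them satisfy $|S|\le ve^{4L^2}+C\sqrt N/L+u$. Since $v\le C\sqrt NL\varrho(L/\sqrt N)$, the lemma follows. □

**Proposition 8.1.** *Fix $\theta>0$ and let $n^\theta\le N\le n^2$. Let $I\subset[1,2n]$ be an interval of at most $n$ integers, and let $|c_k|\le C$ and $|\psi|\le1+|\varphi|$. Form $\Phi_k$ at any point, with any deterministic bandwidths satisfying $h_k^d\le N/n$, and put*
$$Z(g)=\sum_{k\in I}c_k\big[\psi(Y_k)\Phi_k(g_k)-\mathbb E\psi(Y_k)\Phi_k(g_k)\big].$$
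*Let $L\ge1$, $n\ge n_0(L)$, $1\le u\le\ln^2n$ and $0<\varepsilon\le V$. On $\Omega_n$, except for an event of probability at most $Ce^{-u}$,*
$$\sup_{\mathcal G(\varepsilon)}\frac{|Z|}{\sqrt N}\le C\Big[B(N,\varepsilon)+\varepsilon^{1/4}\sqrt u+L^{-1/2}+Le^{4L^2}\varrho(4Ln^{-\theta/4})\Big].\tag{11}$$

*Proof.* Let $A_0=\{|\psi|\le1\}$ and $A_m=\{2^{m-1}<|\psi|\le2^m\}$ for $m\ge1$. The fourth moment bound gives
$$f(z)\,\mathbb P[Y\in A_m\mid X=z]\le C16^{-m}.\tag{12}$$
By (7), a fixed multiple of $2^{-m}c_k(\psi\mathbf 1_{A_m})(Y_k)\Phi_k$ satisfies the hypotheses of Lemma 8.3 with $N16^{-m}$ in place of $N$. Here we pad $I$ with zero functions if necessary.

Apply that lemma with $u+m$ in place of $u$, for every $m$ with $2^m\le2n^{\theta/8}$. For these $m$ we have $N16^{-m}\ge n^{\theta/2}/16$. Since $2^m\sqrt{N16^{-m}}=2^{-m}\sqrt N$, the main terms sum to the bound (11). The additional terms total $O(n^{\theta/8}\ln^3n)=o(\sqrt N)$.

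Larger values of $m$ do not occur on $\Omega_n$. Their expectations total $O(1)$ by $(A_3)$(ii). □

*Proof.* (Theorem 3.1, part 1)

For $k\in I_l$ with $k\le n$, write $w_{n,k}h_k^{-d}=c_kw_{n,2^l}h_{2^l}^{-d}$. The numbers $c_k$ are bounded and do not depend on $n$. Define $c'_k$ from $w'$ in the same way, and set
$$M_l(\varepsilon)=N_{2^l}^{-1/2}\sup_{g\in\mathcal G(\varepsilon)}\Big(\Big|\sum_{k\in I_l}c_k\varphi(Y_k)\Phi_k(g_k)\Big|+\Big|\sum_{k\in I_l}c'_k\Phi_k(g_k)\Big|\Big).$$
By (8), centering changes $M_l(\varepsilon)$ by at most $C\varepsilon$. Thus $M_l(\varepsilon)$ obeys the bound (11), with $n=2^l$ and $N=N_{2^l}$.

Take $L=1$ and integrate this tail bound over $u\le\ln^2(2^l)$. The remaining event has probability $O(2^{-ql})$ for every $q$, while $M_l(V)$ has $L^2$ norm $O(2^l)$. Therefore
$$\mathbb E\big(M_l(V)-CB(N_{2^l})\big)_+\le C.\tag{13}$$

For $b=he^g\in\mathcal H_n(V)$, extend $g$ by zero after $n$ and put $\varepsilon_l=\max_{I_l}|g_k|$. By (9),
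$$\sqrt{N_n}\big(|a_n(x;b)-a_n(x;h)|+|f_n(x;b)-f_n(x;h)|\big)\le C\sum_{2^l\le n}\Big(\frac{2^l}n\Big)^\rho M_l(\varepsilon_l).\tag{14}$$
By (13), the right side is at most $CB_n+O_{\mathbb P}(1)$, uniformly in $b$. In particular,
$$\sup_{b\in\mathcal H_n(V)}|f_n(x;b)-f(x)|\xrightarrow{\mathcal P}0.\tag{15}$$
Since $\Lambda_n(h)=O_{\mathbb P}(1)$, part 1 follows. □

*Proof.* (Theorem 3.1, part 2, and Remark 3.1)

Write $N=N_n$, $B=B_n\to\infty$ and $J=\lfloor\log_4N\rfloor$. Take $n$ large, and let
$$1/B\le\varepsilon\le\varepsilon_0:=\min(a/48,V/6).$$
Let $m$ be the largest power of two not exceeding $n/2$. We alter only the bandwidths with $n-m<k\le n$, setting $b_k=h_ke^{g(t_k)}$ with $t_k=(k-n+m)/m$. Then
$$\Lambda_n(b)-\Lambda_n(h)=N^{-1/2}\sum_k\xi_k(g(t_k)),$$
where
$$\xi_k(v)=Nh_k^{-d}\big(w_{n,k}\varphi(Y_k)-w'_{n,k}r_\varphi(x)\big)\Phi_k(v).$$
In this range, $Nh_k^{-d}w_{n,k}$ and $Nh_k^{-d}w'_{n,k}$ are bounded above and away from zero.

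Let $O_k$ be the oscillation of $\xi_k$ on $[v,v+\delta]\subset[-V,V]$, with $\delta\le1$. We have
$$\mathbb EO_k^2+\mathbb EO_k^4\le C\frac Nm\omega(\delta)^2,\qquad Var[\xi_k(v+\delta)-\xi_k(v)]\ge\frac Nm\big(c\,\omega(\delta)^2-C\delta^2\big).\tag{16}$$
The first bound follows from (7). For the second, condition on $X_k$, use $\sigma^2f\ge c$ near $x$, and apply $(A_1)$(iii).

For an interval $I\subset(0,1]$, let $Z_I(g)$ be the centered sum of the $\xi_k(g(t_k))$ over $t_k\in I$. Put $Z=Z_{(0,1]}$.

**Step 1: choice of scales.** Call $j\le J$ a *peak* if $\kappa_i\le2^{|i-j|/4}\kappa_j$ for all $i\le J$. Given $i$, an index $j$ maximizing $2^{-|i-j|/4}\kappa_j$ is a peak and satisfies $\kappa_i\le2^{-|i-j|/4}\kappa_j$. The peaks therefore carry a fixed fraction of $\sum_{j\le J}\kappa_j^{4/3}=B^{4/3}$.

Discard the peaks with $j<B$, with $\kappa_j<2^{-j/4}$, or with $\kappa_j<2^{j-J}$. This removes only $O(B)$ from the sum. Fix an integer $\nu\ge3$, to be chosen in Step 3, and keep the best residue class modulo $\nu$. The resulting set $\mathcal J$ satisfies
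$$\sum_{j\in\mathcal J}\kappa_j^{4/3}\ge cB^{4/3}/\nu.\tag{17}$$

For $j\in\mathcal J$ put $s_j=\varepsilon(\kappa_j/B)^{2/3}$, so that $\sum s_j^2\le\varepsilon^2$. Let $\tau_j$ be the power of two in $[2^{-j}/s_j,\,2^{1-j}/s_j)$. Since $j^{-5/3}2^{-j/6}\le s_j\le1$, we have $4/m\le\tau_j\le1$ for large $n$. For $j<j'$ in $\mathcal J$, the peak property gives
$$\tau_{j'}\le\tau_j/2,\qquad\omega(2^{-j'})\le2^{-\nu/4}\omega(2^{-j}).\tag{18}$$
We also have $\omega(2^{-j})\ge2^{-3j/4}$ and
$$v_j:=N\tau_j\,\omega(2^{-j})^2\ge4^{J-j}\kappa_j^2\ge1.$$

**Step 2: a finite family of curves.** Start from $g=0$ and visit $j\in\mathcal J$ in increasing order. By (18), the current curve is affine on each dyadic interval $I$ of length $\tau_j$. Call $I$ *active* if the absolute slope there is at most $4\varepsilon$. On each active interval, add or subtract the symmetric tent $e$ of height $2^{-j}$, whose absolute slope is at most $2s_j$. Leave inactive intervals unchanged.

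Let $\mathcal F$ be the family of all final curves. Each of them satisfies
$$g(0)=g(1)=0,\qquad|g'|\le6\varepsilon,\qquad|g|\le2^{1-B}.\tag{19}$$
Suppose that the signs are chosen by independent fair coins. The slope at a nondyadic point is then a martingale with variance at most $4\varepsilon^2$. By Chebyshev's inequality, each interval is active with probability at least $3/4$.

**Step 3: the gain on an active interval.** Fix a stage $j$, a deterministic current curve $g$ and an active interval $I$. Let $R_\pm$ be the maximum of $Z_I(\tilde g)-Z_I(g\pm e)$ over all continuations $\tilde g$ of $g\pm e$. Put $S=Z_I(g+e)-Z_I(g-e)$. Maximizing over both signs and all continuations gives
$$\mathbb E\max_{\tilde g}\big(Z_I(\tilde g)-Z_I(g)\big)=\tfrac12(\mathbb ER_++\mathbb ER_-)+\tfrac12\mathbb E|S+R_+-R_-|.\tag{20}$$

At least half of the $t_k\in I$ satisfy $2e(t_k)\ge2^{-j}$. Since $4^{-j}=o(\omega(2^{-j})^2)$ uniformly on $\mathcal J$, (16) gives $\mathbb ES^2\asymp v_j$ and $\mathbb ES^4\le C(v_j^2+v_j)\le Cv_j^2$. Hölder's inequality then yields $\mathbb E|S|\ge c\sqrt{v_j}$.

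If $j$ is the last stage, then $R_\pm=0$. Otherwise let $j'$ be the next stage. All continuations stay within $2^{1-j'}$ of $g\pm e$. Deleting the $k$-th summand therefore changes $R_\pm$ by at most $O_k+\mathbb EO_k$, where $O_k$ is the oscillation on a fixed interval of length $2^{2-j'}$. The Efron–Stein inequality, (16) and (18) give
$$Var[R_\pm]\le CN\tau_j\,\omega(2^{-j'})^2\le C2^{-\nu/2}v_j.$$
For any integrable $W$ we have $\mathbb E|W|\ge\frac12\mathbb E|W-\mathbb EW|$. The last term of (20) is thus at least $(c-C2^{-\nu/4})\sqrt{v_j}$. Fix $\nu$ so large that this coefficient is positive.

**Step 4: summation.** The choices on disjoint intervals can be optimized separately. The first term of (20) averages over the two signs, so iterating (20) produces the fair coins of Step 2. By (17),
$$\mathbb E\max_{\mathcal F}Z\ge c\sum_{j\in\mathcal J}\frac{\sqrt{v_j}}{\tau_j}\ge c\sqrt N\sum_{j\in\mathcal J}\kappa_j\sqrt{s_j}\ge c\sqrt{N\varepsilon}\,B.$$
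The Efron–Stein inequality and (19) give $Var[\max_{\mathcal F}Z]=o(N)$. By (8), the centering terms are uniformly $o(\sqrt N)$.

Let $\hat h$ correspond to a maximizing curve. By (15) and Lemma 8.1,
$$\mathbb P\big[T_n(\hat h)\ge c\sqrt\varepsilon\,B\big]\to1.$$
For large $n$,
$$|g(t_k)-g(t_{k-1})|\le24\varepsilon/n\le\ln(h_{k-1}/h_k),$$
so the rows of $\hat h$ are nonincreasing. By (19), $\hat h$ is a strong selector with rows in $\mathcal H_n(V)$. The choice $\varepsilon=\varepsilon_0$ proves part 2, and $\varepsilon=1/B$ proves Remark 3.1. □

*Proof.* (Theorem 3.2)

By (15), it suffices to study $\Lambda_n$. Write $g_k=\ln(\hat h_{n,k}/h_k)$.

**(1) Predictable selectors.** Center each term of $\Lambda_n(\hat h)-\Lambda_n(h)$ conditionally on the past. By (7)–(9), the second moment of the resulting martingale and the first absolute moment of the compensator are both at most
$$C\sum_{k\le n}k^{-1}(k/n)^\rho\,\mathbb E|g_k|.$$
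This tends to $0$ by (3) and the boundedness of $g$. The variation bound was not used.

**(2a) Online selectors, sufficiency.** Define
$$G_\lambda(z)=\sup_{|v|\le2V}\big(|F(v,z)-F(0,z)|-\lambda|v|\big)_+,\qquad\chi(\lambda)=\lambda\int G_\lambda.$$
We claim that $\chi$ is bounded and tends to $0$ at infinity. On bounded sets, boundedness follows from $G_\lambda(z)\le C\mathbf K(e^{-2V}z)$.

For large $\lambda$, put $k_\vartheta(s)=\mathbf K(e^s\vartheta)$. Then
$$G_\lambda(e^s\vartheta)\le\sup_{|v|\le C/\lambda}\big(|k_\vartheta(s-v)-k_\vartheta(s)|-\lambda|v|/2\big)_+.$$
Fix a continuous ray and an integer $i$. On $[i,i+1]$, the right side tends to $0$ uniformly as $\lambda\to\infty$. It is nonzero only where the Hardy–Littlewood maximal function of the measure $-dk_\vartheta$, restricted to $[i-1,i+2]$, exceeds $c\lambda$. By the weak $(1,1)$ inequality, this set has length at most $Ck_\vartheta(i-1)/\lambda$. Since $\sum_i\int e^{di}k_\vartheta(i-1)\,d\vartheta\le C\int\mathbf K$, dominated convergence proves the claim.

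Put $g_0=0$ and let $\psi\in\{\varphi,1\}$. With the sets $A_m$ of (12),
$$|\psi(Y_k)|\,|\Phi_k(g_k)-\Phi_k(g_{k-1})|\le C\lambda|g_k-g_{k-1}|+C\sum_m2^m\mathbf 1_{A_m}(Y_k)\,G_{\lambda2^{-m}}(e^{-g_{k-1}}U_k).$$
The variable $g_{k-1}$ is independent of $(X_k,Y_k)$. By (12), the expected sum of the left side over $I_l\cap[1,n]$ is at most
$$C\lambda+\frac{CN_{2^l}}\lambda\sum_m4^{-m}\chi(\lambda2^{-m}).$$
Take $\lambda=\eta\sqrt{N_{2^l}}$, let $l\to\infty$, and then let $\eta\to0$. The expected block sum is $o(\sqrt{N_{2^l}})$, uniformly in $n$.

By (9), replacing every $g_k$ by $g_{k-1}$ changes $\Lambda_n$ by $o_{\mathbb P}(1)$. The new sequence is predictable, so the argument of (1) applies.

**(2b) Online selectors, necessity.** Suppose that $\mathbf K$ is not ray-continuous. Then there are $\kappa,R_1>0$ such that a set of rays of positive measure has a jump larger than $\kappa$ at some radius in $[1/R_1,R_1]$. Put
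$$E_\eta=\{|u|\le R_1:\ \mathbf K(u)-\mathbf K(e^\eta u)\ge\kappa\}.$$
Polar coordinates and Markov's inequality give
$$c\eta\le|E_\eta|\le C\eta,\tag{21}$$
where the lower bound holds for $\eta\le1$.

Let $\zeta_k=\varphi(Y_k)-r_\varphi(x)w'_{n,k}/w_{n,k}$. Choose $s\in\{-1,1\}$ with $s\,r_\varphi(x)(1-\gamma_0/\beta_0)\ge0$. Near $x$, the centered response has conditional variance bounded below and conditional fourth moment bounded above. Hence there are $c_1,\delta>0$ such that
$$\mathbb P[s\zeta_k\ge c_1\mid X_k=z]\ge c_1\tag{22}$$
for $z$ near $x$, large $n$ and $(1-\delta)n\le k\le n$.

For a small fixed $\varepsilon$, set $\eta_k=\varepsilon N_k^{-1/2}$ and $\iota_k=\mathbf 1\{U_k\in E_{\eta_k},\ s\zeta_k\ge c_1\}$. Define
$$\hat h_k=\min_{i\le k}h_ie^{-\eta_i\iota_i},\qquad b_1=h_1,\qquad b_k=\min(h_k,\hat h_{k-1}).$$
The sequence $\hat h$ is nonincreasing and online, and $b$ is predictable. Neither depends on $n$ when the stepsizes coincide.

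An index $i<k$ affects these values only if $\ln(h_i/h_k)<\eta_i$. For large $k$, regular variation forces first $i\ge ck$ and then $k-i\le Ck\eta_k$. Consequently $e^{-C\eta_k}\le\hat h_k/h_k\le1$, and both sequences are selectors. By (21), for large $k$ and small $\varepsilon$,
$$\mathbb P[b_k<h_k]\le Ck\eta_k\cdot h_k^d\eta_k=C\varepsilon^2\le\tfrac12.\tag{23}$$
Part (1) gives $\Lambda_n(b)=\Lambda_n(h)+o_{\mathbb P}(1)$.

The variables $\Upsilon_k=\sqrt{N_n}\,w_{n,k}h_k^{-d}|\zeta_k|\iota_k$ are independent. By (9) and (21),
$$\mathbb E\Upsilon_k\le Ck^{-1}(k/n)^\rho,\qquad\mathbb E\Upsilon_k^2\le C\eta_kk^{-1}(k/n)^{2\rho}.$$
Since $\hat h_k=b_k$ unless $\iota_k=1$, we can write
$$\Lambda_n(\hat h)-\Lambda_n(b)=-s\sum_kS_k+O\Big(\sum_k\eta_k\Upsilon_k\Big),$$
where
$$S_k=\sqrt{N_n}\,w_{n,k}|\zeta_k|\,\hat h_k^{-d}\Big[\mathbf K\Big(\frac{x-X_k}{b_k}\Big)-\mathbf K\Big(\frac{x-X_k}{\hat h_k}\Big)\Big]\in[0,C\Upsilon_k].$$
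The error term tends to $0$ in mean.

For $k\ge(1-\delta)n$, we have $S_k\ge cN_n^{-1/2}$ on the event $\{b_k=h_k,\ \iota_k=1\}$. By independence and (21)–(23), this event has probability at least $ch_k^d\eta_k$. Thus $c\varepsilon\le\sum_k\mathbb ES_k\le C$.

Finally, for large $k$ and $i<k$, the variables $S_i$ and $S_k$ are independent unless $k-i\le Ck\eta_k$. In that case their covariance is at most $C\,\mathbb E\Upsilon_i\,\mathbb E\Upsilon_k$. Therefore
$$Var\Big[\sum_kS_k\Big]\le C\sum_k\eta_kk^{-1}(k/n)^{2\rho}+o(1)\to0.$$
The assertion follows with $s_n=-s\sum_k\mathbb ES_k/f(x)$.

**(3) General selectors.** Necessity is Theorem 3.1(2).

If (2) holds, then $B(\infty,\varepsilon)\to0$ and $\varrho(\varepsilon)\to0$ as $\varepsilon\to0$. In (11), choose $u$ and $L$ large and then $\varepsilon$ small. This gives
$$\lim_{\varepsilon\to0}\limsup_{l\to\infty}\mathbb P[M_l(\varepsilon)>t]=0\qquad\text{for every }t>0.$$
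In (14), the boundedly many blocks with $2^l\ge\delta n$ therefore contribute $o_{\mathbb P}(1)$, by (3). The other blocks contribute at most $C\delta^\rho$ in mean, by (13). Letting $\delta\to0$ completes the proof. □

*Proof.* (Theorem 3.3)

Suppose that $B(N)=o(\sqrt{\ln\ln N})$. Apply (11) with $L=1$ and $u=2\ln l$. By the Borel–Cantelli lemma, almost surely,
$$\limsup_lM_l(\varepsilon)/\sqrt{\ln l}\le C\varepsilon^{1/4}$$
for $\varepsilon=V$ and for all rational $\varepsilon\in(0,V)$.

Split (14) at $2^l=\delta n$. For a strong selector, the upper limit of its left side divided by $\sqrt{\ln\ln n}$ is at most $C(\varepsilon^{1/4}+\delta^\rho)$. This upper limit is therefore zero. Writing $\Delta$ for the change from $h$ to $\hat h$, we have
$$\Delta r_{\varphi_n}=\frac{\Delta a_n-r_{\varphi_n}(x;h)\,\Delta f_n}{f_n(x;\hat h)}.$$
Sufficiency now follows from Lemma 8.1.

If the condition fails, then $B(\infty)=\infty$ and $B_n\ge c\sqrt{\ln\ln n}$ along a subsequence. For the selector of Theorem 3.1(2), the convergence then fails even in probability. □

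*Proof.* (Theorem 3.4)

Take $\theta=(1-\alpha d)/2$. For $\psi\in\{\varphi^+,\varphi^-,1\}$, put
$$A(y,b)=\frac1n\sum_k\psi(Y_k)\mathbf K_{b_k}(y-X_k).$$
First let $y$ belong to an $n^{-10}$-net of $\mathcal X$ of polynomial size, and let $b$ be nonincreasing with values in $[n^{-\alpha}/2,2]$.

For each power of two $\bar h$, the indices with $\bar h/2<b_k\le\bar h$ form an interval. On it, $g_k=\ln(b_k/\bar h)$ is monotone and bounded. Apply Proposition 8.1 there with constant bandwidth $\bar h$, $N=n\bar h^d$, $V=\varepsilon=L=1$ and $u=C\ln n$. Apply Bernstein's inequality to the truncated kernel sum with constant bandwidth $\bar h$.

There are only polynomially many net points, intervals and values of $\bar h$. Thus, almost surely for large $n$, each interval contributes at most $C(\sqrt{\ln n}+B(n\bar h^d))/\sqrt{n\bar h^d}$ to $|A-\mathbb EA|$. Since $B(2^{di}N)\le B(N)+C(1+i)$, summing over $\bar h\ge b_n$ gives
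$$|A(y,b)-\mathbb EA(y,b)|\le C\,\frac{\sqrt{\ln n}+B(nb_n^d)}{\sqrt{nb_n^d}}.\tag{24}$$

Now take any $y\in\mathcal X$, a nearest net point $y'$, and $b$ as in the theorem. With $t=2Rn^{-9}$, assumption $(A_4)$ gives
$$\mathbf K\Big(\frac{y'-X_k}{e^{-t}b_k}\Big)-t\le\mathbf K\Big(\frac{y-X_k}{b_k}\Big)\le\mathbf K\Big(\frac{y'-X_k}{e^tb_k}\Big)+t.$$
On $\Omega_n$, the value $A(y,b)$ therefore lies between $A(y',e^{-t}b)$ and $A(y',e^tb)$, up to $O(n^{-1})$. The same holds for the expectations, and the two outer expectations differ by $O(t)$ by (7). Hence (24) extends to $\mathcal X$.

The biases of $a_n$ and $f_n$ are $O(n^{-1}\sum b_k^2)$. Also $\mathbb Ef_n(y;b)\ge c$, because $f\ge c$ near $\mathcal X$ and $\mathbf K$ has positive mass in every ball about $0$. This proves (5).

If $B(N)=O(\sqrt{\ln N})$, the term $B$ can be absorbed. Conversely, suppose that (5) holds without it. Apply it to the selector of Theorem 3.1(2), with $h_k=k^{-1/(d+4)}$, when $B(\infty)=\infty$. We obtain $B(n^{4/(d+4)})=O(\sqrt{\ln n})$, which is the required condition. □

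*Proof.* (Proposition 4.1)

For the Gaussian kernel, $\omega(\delta)=O(\delta)$. For a compactly supported kernel that is Hölder of order $s$,
$$\omega(\delta)^2\le\|\mathbf K-\mathbf K(e^\delta\cdot)\|_\infty\,\|\mathbf K-\mathbf K(e^\delta\cdot)\|_1\le C\delta^{1+s}.$$
This proves part 1. In part 2, (21) gives $\kappa_j\ge c$.

For part 3, put $t=1-|u|$. The region $t\le4\delta$ contributes a quantity of order $\delta(\ln\frac1\delta)^{-2p}$ to $\omega(\delta)^2$. By the mean value theorem, the rest contributes at most $C\delta^2\int_\delta^1t^{-2}(\ln\frac et)^{-2p-2}dt$, which is of smaller order. □

*Proof.* (Proposition 5.1)

Form $\Phi_k$ with the common bandwidth $h_n$, and let $\psi\in\{\varphi,1\}$. By (7), the class $\{\psi\Phi(v):|v|\le\varepsilon\}$ has an envelope of $L^2$ norm at most $C\sqrt{\varepsilon h_n^d}$. For $0<t\le1$, it is covered by $C/t^2$ brackets of width $t\sqrt{\varepsilon h_n^d}$.

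The bracketing maximal inequality [18, Theorem 2.14.2] bounds the expected supremum of the centered sum by $C\sqrt n$ times the bracketing entropy integral up to the envelope norm. Here this is at most $C\sqrt{\varepsilon N_n}$. By (8), the means contribute at most $C\varepsilon\sqrt{N_n}$. Let $\varepsilon\to0$ and take the ratio. □

*Proof.* (Corollary 6.1)

Here $\mathbf M=0$ and $\mathbf\Sigma=R(\mathbf K)\sigma^2(x)/((1+ad)f(x))$. By (3) and (15), $\sqrt{N_n}$ times the half-length tends in probability to $t_{\lambda/2}\sqrt{\mathbf\Sigma}$. The assertions follow from Theorem 3.2, since any nonzero shift of a centered normal law lowers the mass of a symmetric interval. □
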